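# Sharp policy-transfer exponents for dynamic mean-variance portfolio selection with Lipschitz kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mean-variance performance must be lost when a dynamic portfolio policy is computed from a generative model and used in the true market. Aghapour, Bayraktar and Yuan bound this loss by the adapted Wasserstein distance $\mathcal{AW}_2$ for Lipschitz policies, and ask whether the Lipschitz condition can be relaxed. We determine the minimax rate over all measurable policies. The horizon is fixed, positions lie in a box, and the market has Lipschitz conditional kernels, as in their sampling theorem. Suppose price increments have bounded $q$-th moments, $q\ge2$. An error $\delta$ in $\mathcal{AW}_2$ then costs order $\delta$. An error $\delta$ in the ordinary distance $\mathcal W_2$ costs order $\delta^{\min\{2/3,\,(q-2)/(q-1)\}}$, up to a logarithm when $q=4$. For bounded increments with bounded conditional Sharpe ratios and volatility at least $\lambda$, the two rates become $\min\{\delta,\delta^2/\lambda^2\}$ and $\min\{\delta^{2/3},\delta/\lambda\}$. We also construct an example with adapted error $\delta$ in which exact optimization over Lipschitz policies loses at least order $\delta^{1/2}$, for every choice of Lipschitz constant.

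**Subject Classification:** dynamic programming: optimal control; finance: portfolio; probability: distribution comparisons.

## 1. Introduction

The mean-variance criterion of Markowitz (1952), like its multiperiod version (Li and Ng, 2000), takes the law $\mathbb P$ of asset prices as an input. Since this law is unknown, one may fit a generative model $\mathbb Q$, optimize a policy on simulated paths, and trade that policy in the market. The usefulness of this procedure depends on how the error of the generator turns into lost performance.

Aghapour, Bayraktar and Yuan (2025), henceforth ABY, develop this approach for score-based diffusion models. They give an example in which a small $\mathcal W_2$ error causes a large loss, and therefore design a sampler that is accurate in $\mathcal{AW}_2$. Their Corollary 4.11 states that an $\varepsilon$-optimal Lipschitz feedback policy for $\mathbb Q$ loses at most $\varepsilon+C\,\mathcal{AW}_2(\mathbb P,\mathbb Q)$ under $\mathbb P$. The constant depends on the Lipschitz constant of the policy, and they leave open whether this regularity can be relaxed.

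We ask what the best possible transfer guarantee is, and how much of it is due to the adapted metric. We answer both questions for markets with Lipschitz conditional kernels. ABY already impose this hypothesis to analyze their sampler (their Assumption 2, item 4).

### 1.1 Main results and contributions

The *regret* of a policy is the amount by which its mean-variance value under $\mathbb P$ falls short of the optimum. The minimax regret is the best guarantee available to an investor who knows $\mathbb Q$, knows a class containing $\mathbb P$, and knows that the two laws are within distance $\delta$.

**Theorem** (Theorems 3.2 and 3.3 in the main text). *Fix $T\ge3$ dates and restrict positions to $[-1,1]^d$. For markets with $L$-Lipschitz kernels, $L\ge 2$, the minimax regret has the following order as $\delta\to0$.*

| Price increments | $\mathcal{AW}_2$ error $\delta$ | $\mathcal W_2$ error $\delta$ |
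|---|---|---|
| Bounded second moment | $\delta$ | $1$ |
| Bounded $q$-th moment, $2<q<4$ | $\delta$ | $\delta^{(q-2)/(q-1)}$ |
| Bounded fourth moment | $\delta$ | $\delta^{2/3}$, up to a logarithm |
| Bounded $q$-th moment, $4<q\le\infty$ | $\delta$ | $\delta^{2/3}$ |
| Bounded, with bounded conditional Sharpe ratios and volatility $\ge\lambda$ | $\min\{\delta,\delta^2/\lambda^2\}$ | $\min\{\delta^{2/3},\delta/\lambda\}$ |

ABY assume $2T\ge6$ moments for the portfolio problem, so their setting is the fourth row. There, adapted accuracy improves the exponent from $2/3$ to $1$, but is not needed for consistency. With only a second-moment bound, ordinary Wasserstein accuracy gives no vanishing guarantee.

The upper bounds require no continuity of the policy. Imposing a Lipschitz constraint can in fact be costly.

**Theorem** (Propositions 2.2 and 4.1 in the main text). *There is a three-date market with Lipschitz kernels and bounded increments, and a model within $\mathcal{AW}_2$ distance $\delta$ of it, for which every exact optimizer over $\Lambda$-Lipschitz feedback policies has regret at least of order $\delta^{1/2}$, whatever $\Lambda$ is. In contrast, if the market has Lipschitz kernels and both laws have bounded increments, training with noisy observations achieves regret $O(\delta^{2/3})$ from a $\mathcal W_2$ error $\delta$ alone.*

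The proofs rest on three ingredients.

1. An inequality for the dynamic program shows that the test functions which determine the regret are themselves small when the resulting error is small (Lemma A.2).
2. For Lipschitz kernels, a $\mathcal W_2$ error $\delta$ splits, at every scale $\sigma$, into a displacement of the next price of size $\sigma$ and a Hellinger error of size $\delta/\sigma$ (Lemma A.3). Using a different scale for each magnitude of the path produces the transition at $q=4$.
3. The lower bounds for $\mathcal W_2$ hide a rapidly oscillating signal either in the conditional drift or in the size of a rare jump (Appendix C).

### 1.2 Related work

**Stability of dynamic decision problems.** Distances that account for information were developed by Heitsch, Römisch and Strugarek (2006), Pflug and Pichler (2012), and Backhoff-Veraguas et al. (2020), among others. Küchler (2008) uses continuity of conditional distributions to obtain stability. More recently, Gelissen and Yuan (2026) prove policy-transfer bounds for vine-copula simulators from Hellinger and total variation estimates.

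**Comparison of ordinary and adapted distances.** The closest earlier work is Blanchet, Larsson, Park and Wiesel (2024). For compactly supported laws with Lipschitz kernels, they prove $\mathcal{AW}_p^p\le C\mathcal W_1^{p/(p+1)}$. Combined with linear stability in an adapted distance, this gives exponent $1/3$ for $p=2$ and $1/2$ for $p=1$. Acciaio, Hou and Pammer (2025) obtain sharp comparisons for Sobolev densities, which we do not assume. We borrow Gaussian smoothing from Blanchet et al. The exponent $2/3$, however, cannot be obtained by combining a comparison of the metrics with a linear stability bound; see Remark 1.

**Model error in control and learning.** Linear performance bounds in terms of uniform or weighted Wasserstein errors of transition kernels are known for Markov decision processes (Bozkurt et al., 2024; Zhou, Song and Yüksel, 2024). Theorem 3.1(1) is their analogue for the mean-variance criterion and $\mathcal{AW}_2$. The main new upper bound is Theorem 3.1(2), where only the joint laws are assumed close.

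That curvature gives second-order losses is familiar from least-squares learning (Lee, Bartlett and Williamson, 1998) and linear-quadratic control (Mania, Tu and Recht, 2019). Input noise as a regularizer is studied by Bishop (1995), and Kumar et al. (2023) use it against Wasserstein shifts.

### 1.3 Organization of the paper

Section 2 formulates the problem and explains the limits of Lipschitz policies. Section 3 states the minimax rates. Section 4 treats training with noisy observations and stability of the optimal value. Section 5 concludes, and the appendices contain the proofs.

### 1.4 Frequently used notation

Fix $T\ge3$, $d\ge1$, a risk aversion $\gamma>0$, and a nonempty compact convex set $\mathcal K\subset\mathbb R^d$. Only the increments $\Delta S^t=S^{t+1}-S^t$ matter, so we subtract the initial price and take $S^1=0$. A *model* is a law of $S^{1:T}$ with $S^1=0$ and finite second moment.

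A history $x=s^{1:t}$ is identified with a point of $\mathbb R^{d(t-1)}$. Its last price is $x^t$, and $\rho(x)=1+|x|$. We write $\mathbb P_{1:t}$ for the law of the history and $\mathbb P_x$ for the conditional law of $S^{t+1}$.

The distance $\mathcal W_2$ is the infimum of $(\mathbb E|S^{1:T}-\tilde S^{1:T}|^2)^{1/2}$ over couplings, and $\mathcal{AW}_2$ is the infimum over bicausal couplings. A coupling is bicausal exactly when, given both histories $(x,\tilde x)$, the next pair of prices is almost surely a coupling of $\mathbb P_x$ and $\mathbb Q_{\tilde x}$ (Backhoff-Veraguas et al., 2017, Proposition 5.1). Optimal couplings are always chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

A *policy* $\phi$ is a family of Borel maps $\phi_t$ from histories to $\mathcal K$. This includes policies that use current wealth. We set
$$
(\phi\cdot S)_t=\sum_{u<t}\phi_u(S^{1:u})^\top\Delta S^u,\qquad
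v(\mathbb P;\phi)=\mathbb E_{\mathbb P}(\phi\cdot S)_T-\frac\gamma2\operatorname{Var}_{\mathbb P}(\phi\cdot S)_T,
$$
$$
v^*(\mathbb P)=\sup_\phi v(\mathbb P;\phi),\qquad \operatorname{Reg}(\mathbb P;\phi)=v^*(\mathbb P)-v(\mathbb P;\phi).
$$
Positive constants $C,c_0,\delta_0$, and those implicit in $\asymp$, depend only on $T,d,\gamma,\mathcal K$ and the class parameters $L,M,q,\alpha$ below. They never depend on $\delta,\varepsilon,\sigma$ or $\lambda$.

## 2. Policy transfer from a generative model

### 2.1 Background and formulation

For a class $\mathcal M$ of models and $D\in\{\mathcal W_2,\mathcal{AW}_2\}$, define
$$
\mathfrak R_D(\delta;\mathcal M)=\sup_{\mathbb Q}\ \inf_\phi\ \sup\{\operatorname{Reg}(\mathbb P;\phi):\mathbb P\in\mathcal M,\ D(\mathbb P,\mathbb Q)\le\delta\},
$$
where $\mathbb Q$ ranges over all models and $\sup\emptyset=0$. Independent randomization would not help. Averaging a randomized policy preserves its mean gain and cannot increase its variance.

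A model is *$L$-regular* if it comes with kernels, defined at every history, such that
$$
\mathcal W_2(\mathbb P_x,\mathbb P_{x'})\le L|x-x'|.
$$
As in Li and Ng (2000) and ABY, we pass to a quadratic problem, using
$$
v(\mathbb P;\phi)=-\frac1{2\gamma}-\frac\gamma2\min_{c\in\mathbb R}\Big\{\mathbb E_{\mathbb P}\big(c-(\phi\cdot S)_T\big)^2-\frac{2c}\gamma\Big\}.\tag{2.1}
$$
The minimum is attained at $c=1/\gamma+\mathbb E_{\mathbb P}(\phi\cdot S)_T$. For an $L$-regular $\mathbb Q$, put $V_T(x,z)=z^2$ and
$$
F_t(x,z,\theta)=\int V_{t+1}\big((x,y),z-\theta^\top(y-x^t)\big)\,\mathbb Q_x(dy),\qquad V_t=\min_{\theta\in\mathcal K}F_t.
$$
At $t=1$ we omit the trivial history.

**Definition 2.1.** A policy $\phi$ is *$\varepsilon$-Bellman for $\mathbb Q$* if some $c$ minimizes $V_1(c)-2c/\gamma$ to within $\varepsilon$ and, at every history,
$$
F_t\big(s^{1:t},c-(\phi\cdot s)_t,\phi_t(s^{1:t})\big)\le V_t\big(s^{1:t},c-(\phi\cdot s)_t\big)+\varepsilon.
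$$

Such policies exist for every $\varepsilon\ge0$, by Lemma A.1 and measurable selection. The requirement is imposed state by state, unlike the initial-time $\varepsilon$-optimality used by ABY.

### 2.2 Limitations of existing frameworks

Some restriction on the market is necessary, even under adapted accuracy.

**Example 1.** Take $T=3$, $d=1$ and $\mathcal K=[-1,1]$. Let $X=\Delta S^1$ be uniform on $\{-\delta/3,\delta/3\}$, and let $\xi$ be an independent sign with mean $1/2$. Under $\mathbb P^\pm$, set $\Delta S^2=\pm\operatorname{sign}(X)\xi$.

Reflecting $X$ while keeping $\Delta S^2$ is a bicausal coupling, so $\mathcal{AW}_2(\mathbb P^+,\mathbb P^-)\le\delta$. The equal mixture of the two models is a martingale, so every policy has nonpositive value under one of them. Yet a small position of sign $\pm\operatorname{sign}(X)$ gives $v^*(\mathbb P^\pm)\ge c_0$. No transfer rule has vanishing regret on this family.

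For regular markets, one might follow ABY's Corollary 4.11 and optimize under $\mathbb Q$ over *$\Lambda$-Lipschitz feedback policies*. These are functions of the gain $w$ and the history that satisfy
$$
|\phi_t(w,x)-\phi_t(w',x')|\le\Lambda(|w-w'|+|x-x'|).
$$
A small $\Lambda$ misses real opportunities, whereas a large $\Lambda$ reacts to artifacts of the generator. Both effects can occur in one example.

**Proposition 2.2.** *Let $T=3$, $d=1$, $\mathcal K=[-1,1]$ and $0<\delta\le\delta_0$. There are finitely supported models $\mathbb P,\mathbb Q$ with increments in $[-1,1]$ such that $\mathbb P$ is $2$-regular, $\mathcal{AW}_2(\mathbb P,\mathbb Q)\le\delta$, and the following holds. For every $\Lambda\in[0,\infty]$, every maximizer $\phi$ of $v(\mathbb Q;\cdot)$ over $\Lambda$-Lipschitz feedback policies satisfies*
$$
\operatorname{Reg}(\mathbb P;\phi)\ge c_0\sqrt\delta.
$$
*Without the constraint ($\Lambda=\infty$), the regret is at least $c_0$.*

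*Proof.* See Appendix D. ∎

Thus the regularity hypothesis in ABY's corollary cannot simply be deleted, even for a regular market. We now show that it can be moved from the policy to the model used for planning.

## 3. Main results

We consider two families of markets.

**Assumption 1** (Moments). For $q\in[2,\infty)$, the class $\mathcal M_q$ consists of the $L$-regular models with $\max_t\mathbb E|\Delta S^t|^q\le M$. The class $\mathcal M_\infty$ consists of the $L$-regular models for which every $\mathbb P_x$ is supported in $x^t+[-1,1]^d$.

**Assumption 2** (Nondegeneracy). Fix $\alpha\in(0,1)$. The class $\mathcal B_\lambda$ consists of the models in $\mathcal M_\infty$ whose next increment $\Delta$ satisfies, at every history $x$,
$$
\mathbb E_x[\Delta]\,\mathbb E_x[\Delta]^\top\preceq(1-\alpha)\mathbb E_x[\Delta\Delta^\top],\qquad \operatorname{Cov}_x(\Delta)\succeq\lambda^2I.
$$

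The first inequality is the one in ABY's Assumption 6, and it bounds conditional Sharpe ratios. Define
$$
\beta(q)=\min\Big\{\frac23,\frac{q-2}{q-1}\Big\},\quad \beta(\infty)=\frac23,\qquad
\omega_q(\delta)=\begin{cases}\delta^{\beta(q)},&q\ne4,\\ \delta^{2/3}\log(e/\delta),&q=4.\end{cases}
$$

**Theorem 3.1.** *Let $\mathbb Q$ be $L$-regular, let $\phi$ be $\varepsilon$-Bellman for $\mathbb Q$ with $\varepsilon\in[0,1]$, and let $\delta\in(0,1]$.*

1. *If $\max_t\mathbb E_{\mathbb P}|\Delta S^t|^2\le M$ and $\mathcal{AW}_2(\mathbb P,\mathbb Q)\le\delta$, then $\operatorname{Reg}(\mathbb P;\phi)\le C(\varepsilon+\delta)$.*
2. *If $\mathbb P\in\mathcal M_q$ with $q\in(2,\infty]$ and $\mathcal W_2(\mathbb P,\mathbb Q)\le\delta$, then $\operatorname{Reg}(\mathbb P;\phi)\le C(\varepsilon+\omega_q(\delta))$.*
3. *Suppose $\mathbb P,\mathbb Q\in\mathcal B_\lambda$ with $\lambda\in(0,1]$. The regret is at most $C(\varepsilon+\delta^2/\lambda^2)$ if $\mathcal{AW}_2(\mathbb P,\mathbb Q)\le\delta$, and at most $C(\varepsilon+\delta/\lambda)$ if $\mathcal W_2(\mathbb P,\mathbb Q)\le\delta$.*

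*Proof.* See Appendices A and B. ∎

No other use of the generator improves these exponents.

**Theorem 3.2.** *Let $\mathcal K=[-1,1]^d$, $L\ge2$, $M\ge1$ and $q\in[2,\infty]$. For $0<\delta\le\delta_0$,*
$$
\mathfrak R_{\mathcal{AW}_2}(\delta;\mathcal M_q)\asymp\delta,\qquad
c_0\,\delta^{\beta(q)}\le\mathfrak R_{\mathcal W_2}(\delta;\mathcal M_q)\le C\,\omega_q(\delta).
$$

**Theorem 3.3.** *Let $\mathcal K=[-1,1]^d$, $L\ge2$ and $\alpha\le1/2$. Uniformly over $0<\delta\le\delta_0$ and $0\le\lambda\le1/4$,*
$$
\mathfrak R_{\mathcal{AW}_2}(\delta;\mathcal B_\lambda)\asymp\frac{\delta^2}{\delta+\lambda^2},\qquad
\mathfrak R_{\mathcal W_2}(\delta;\mathcal B_\lambda)\asymp\frac{\delta}{\delta^{1/3}+\lambda}.
$$

*Proof of Theorems 3.2 and 3.3.* See Appendix C. ∎

**Remark 1.**

1. (The optimal rule) Given $\mathbb Q$, choose any member of the market class within distance $\delta$ of it, and use a Bellman policy of that member. We do not claim that this choice is computationally easy. For parts (1) and (2) of Theorem 3.1, it is unnecessary if the generator has the form $S^{t+1}=g_t(S^{1:t},\xi_t)$, with independent noises and $g_t$ $L$-Lipschitz in the history.
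2. (Comparison of metrics) The pair in Section C.2 with $J=1$ has $\mathcal W_2$ distance at most $\delta$, while its conditional means differ by order $\sqrt\delta$. By (A.8), its adapted distance is at least $c_0\sqrt\delta$. A bound linear in $\mathcal{AW}_2$ therefore cannot give any exponent above $1/2$.
3. (The hard markets) The models in Appendix C satisfy ABY's nondegeneracy condition with $\alpha=1/2$. Their increments are at least $-1$, so prices are positive once a sufficiently large initial price is restored.

## 4. Application: training with noisy observations

For bounded increments, the exponent $2/3$ can be reached without replacing the generator and without knowing $L$. The policy observes noisy prices during training, while its gains are computed from the original prices.

Let $H=S+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector on the coordinates $2,\dots,T$. Let $v_\sigma(\mathbb Q;\phi)$ be the mean-variance value of $\sum_t\phi_t(H^{1:t})^\top\Delta S^t$ when $S\sim\mathbb Q$, and let $v_\sigma^*(\mathbb Q)$ be its supremum over $\phi$. The deployed policy is the average
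$$
\bar\phi_t(x)=\mathbb E\,\phi_t(x+\sigma\xi^{1:t}).
$$

**Proposition 4.1.** *Let $\mathbb P\in\mathcal M_\infty$, and let $\mathbb Q$ be any model with increments in $[-1,1]^d$. Suppose $\mathcal W_2(\mathbb P,\mathbb Q)\le\delta$ with $\delta\in(0,1]$, and set $\sigma=\delta^{2/3}$. Then $|v_\sigma^*(\mathbb Q)-v^*(\mathbb P)|\le C\delta^{2/3}$. Moreover, if $v_\sigma(\mathbb Q;\phi)\ge v_\sigma^*(\mathbb Q)-\varepsilon$, then*
$$
\operatorname{Reg}(\mathbb P;\bar\phi)\le\varepsilon+C\delta^{2/3}.
$$

**Corollary 4.2.** *For $\mathbb P,\mathbb Q\in\mathcal M_\infty$,*
$$
|v^*(\mathbb P)-v^*(\mathbb Q)|\le C\,\mathcal W_2(\mathbb P,\mathbb Q)^{2/3}.
$$
*The exponent is optimal when $\mathcal K=[-1,1]^d$ and $L\ge2$.*

*Proof of Proposition 4.1 and Corollary 4.2.* See Appendix D. ∎

This is consistent with the instability in ABY's Example 2, where the Lipschitz constants of the approximating kernels diverge.

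## 5. Concluding remarks

For markets with Lipschitz kernels, policy transfer does not require a continuous policy. The benefit of adapted accuracy depends on the tails. It raises the minimax exponent from $2/3$ to $1$ when more than four moments are bounded, and it is the difference between consistency and inconsistency when only two are.

We have not determined whether the logarithm at $q=4$ is necessary. We have also made no attempt to optimize the dependence of the constants on $T$.

## Appendix A. Proof of Theorem 3.1(1) and (2)

Under each hypothesis of the theorem, both models have second moments bounded by $C$. For a function $f(x,y)$ of a time-$t$ history and the next price, write
$$
I_t(f)=\iint f(x,y)\,(\mathbb P_x-\mathbb Q_x)(dy)\,\mathbb P_{1:t}(dx),\qquad \|f\|=\|f\|_{L^2(\mathbb P_{1:t+1})}.
$$
Call a Borel function $f$ *admissible* if
$$
|f|\le\rho^2,\qquad |f(x,y)-f(x,y')|\le\big(\rho(x,y)+\rho(x,y')\big)|y-y'|.
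$$
No continuity in $x$ is required.

### A.1 Preliminary lemmas

**Lemma A.1.** *The function $\sqrt{V_t}$ is convex and $1$-Lipschitz in $z$, is $C$-Lipschitz in $x$, and satisfies $|\sqrt{V_t(x,z)}-|z||\le C\rho(x)$. The same holds for $\sqrt{F_t}$, uniformly in $\theta\in\mathcal K$, and $F_t$ is continuous in $\theta$.*

*Proof.* Comparing $\mathbb Q_x$ with $\mathbb Q_{X'}$ for $X'\sim\mathbb Q_{1:t}$ gives $\int|y|^2\mathbb Q_x(dy)\le C\rho(x)^2$. The claims for $V_T$ are clear. Assume them for $V_{t+1}$, and write
$$
\sqrt{F_t(x,z,\theta)}=\Big\|\sqrt{V_{t+1}}\big((x,Y),z-\theta^\top(Y-x^t)\big)\Big\|_{L^2},\qquad Y\sim\mathbb Q_x.
$$
This is jointly convex in $(z,\theta)$, as the norm of a nonnegative convex function. Minkowski's inequality gives the Lipschitz bound in $z$, continuity in $\theta$, and the growth bound. Applied to an optimal coupling of $\mathbb Q_x$ and $\mathbb Q_{x'}$, it gives the Lipschitz bound in $x$. Minimization over the convex set $\mathcal K$ preserves these properties. ∎

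Fix any policy $\psi$ with $v(\mathbb P;\psi)\ge v(\mathbb P;\phi)$. We compare three pairs of a target and a policy:

- $(c^0,\phi^0)=(c,\phi)$, the pair from Definition 2.1;
- $(c^1,\phi^1)=(1/\gamma+\mathbb E_{\mathbb P}(\psi\cdot S)_T,\ \psi)$;
- their average $(c^{1/2},\phi^{1/2})$.

All three targets are bounded by $C$; for $c^0$ this follows from the growth bound on $V_1$. Define
$$
Z_t^i=c^i-(\phi^i\cdot S)_t,\qquad g_t^i=V_{t+1}(S^{1:t+1},Z_{t+1}^i),\qquad f_t^i=g_t^0-g_t^i,
$$
regarded as functions of the path. By Lemma A.1, $\sqrt{g_t^i}$ is at most $C\rho$ and is $C$-Lipschitz in the last price. Hence $f_t^i/C$ is admissible. Set
$$
\mathcal E=T\varepsilon+\sum_{t=1}^{T-1}\big(|I_t(f_t^1)|+|I_t(f_t^{1/2})|\big)<\infty,\qquad
\Gamma_t=\tfrac12(g_t^0+g_t^1)-g_t^{1/2}.
$$

**Lemma A.2.** *For $i\in\{1/2,1\}$ and $t<T$,*
$$
v(\mathbb P;\psi)-v(\mathbb P;\phi)\le\frac\gamma2\mathcal E,\qquad \mathbb E_{\mathbb P}\Gamma_t\le\frac32\mathcal E,\qquad \|f_t^i/\rho\|^2\le C\mathcal E.
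$$

*Proof.* For $i\in\{0,1/2,1\}$, let $A_t^i=\mathbb E_{\mathbb P}V_t(S^{1:t},Z_t^i)-2c^i/\gamma$. The definition of $F_t$ gives
$$
A_{t+1}^i-A_t^i=I_t(g_t^i)+\mathbb E_{\mathbb P}\big[F_t(S^{1:t},Z_t^i,\phi_t^i)-V_t(S^{1:t},Z_t^i)\big].\tag{A.1}
$$
The last expectation is nonnegative, and it is at most $\varepsilon$ for $i=0$. Thus $D_t^i=A_t^0-A_t^i$ satisfies
$$
D_1^i\le\varepsilon,\qquad D_{t+1}^i\le D_t^i+I_t(f_t^i)+\varepsilon.
$$
Summing gives $D_t^i\le\mathcal E$. By (2.1),
$$
0\le v(\mathbb P;\psi)-v(\mathbb P;\phi)\le\frac\gamma2D_T^1,
$$
which proves the first claim. Summing from $t$ to $T$ instead gives $D_t^1\ge D_T^1-\mathcal E\ge-\mathcal E$. Therefore
$$
\mathbb E_{\mathbb P}\Gamma_t=D_{t+1}^{1/2}-\tfrac12D_{t+1}^1\le\tfrac32\mathcal E.
$$
Convexity of $\sqrt{V_{t+1}}$ implies $\Gamma_t\ge\frac14\big(\sqrt{g_t^0}-\sqrt{g_t^1}\big)^2$, so $(f_t^1)^2\le C\rho^2\Gamma_t$. Since $f_t^{1/2}=f_t^1/2+\Gamma_t$ and $0\le\Gamma_t\le C\rho^2$, the same bound holds for $f_t^{1/2}$. ∎

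Identity (A.1) holds for any target and policy. When $\mathbb P=\mathbb Q$, all $I_t$ vanish. It then shows that $0$-Bellman policies are optimal and that
$$
v^*(\mathbb Q)=-\frac1{2\gamma}-\frac\gamma2\min_c\Big\{V_1(c)-\frac{2c}\gamma\Big\}.\tag{A.2}
$$

Let $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use its joint convexity, its contraction under Markov kernels, and the Gaussian bound
$$
d_H^2\big(\mathcal N(a,\sigma^2I),\mathcal N(b,\sigma^2I)\big)=2\big(1-e^{-|a-b|^2/(8\sigma^2)}\big)\le\frac{|a-b|^2}{4\sigma^2}.\tag{A.3}
$$
The identity $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$ gives
$$
\Big|\int f\,d(\mu-\nu)\Big|\le2\,d_H(\mu,\nu)\|f\|_{L^2(\mu)}+\|f\|_\infty d_H^2(\mu,\nu).\tag{A.4}
$$
Also, the set where the density of $\mu$ exceeds four times that of $\nu$ has $\mu$-measure at most $4d_H^2(\mu,\nu)$.

**Lemma A.3.** *Let $\mathbb P,\mathbb Q$ be $L$-regular with $\mathcal W_2(\mathbb P,\mathbb Q)\le\delta$. Fix $t<T$ and put $\mathbb M(dx,dy)=\mathbb P_{1:t}(dx)\mathbb Q_x(dy)$. For every $\sigma>0$ there are random variables $(X,Y,\tilde Y)$ with $(X,Y)\sim\mathbb P_{1:t+1}$ and*
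$$
\mathbb E|Y-\tilde Y|^2\le C\sigma^2,\qquad d_H^2\big(\mathcal L(X,\tilde Y),\mathbb M\big)\le18\,\delta^2/\sigma^2.
$$

*Proof.* Convolve $\mathbb P_{1:t+1}$ and $\mathbb Q_{1:t+1}$ with $\mathcal N(0,\sigma^2I)$. Factor the resulting positive densities as $p(h)\nu_h(u)$ and $p'(h)\nu'_h(u)$, where $h$ is the history. For $t=1$ the history space is a single point.

By (A.3) and convexity, the two joint densities are within Hellinger distance $\delta/(2\sigma)$. So are $p$ and $p'$. The triangle inequality through $p'(h)\nu_h'(u)$ yields
$$
\int p(h)\,d_H^2(\nu_h,\nu'_h)\,dh\le\delta^2/\sigma^2.\tag{A.5}
$$
Let $X\sim\mathbb P_{1:t}$ and $H=X+\sigma\xi$, with $\xi$ an independent standard Gaussian. Then $\nu_h$ is the conditional average of $\mathbb P_X*\mathcal N(0,\sigma^2I)$ given $H=h$. Convexity of $\mathcal W_2^2$ gives
$$
\mathcal W_2^2(\nu_h,\mathbb P_h)\le L^2\,\mathbb E[|X-h|^2\mid H=h]+d\sigma^2.
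$$
The same argument applies to $\mathbb Q$, so
$$
\int p(h)\,\mathcal W_2^2(\nu_h,\mathbb P_h)\,dh+\int p'(h)\,\mathcal W_2^2(\nu'_h,\mathbb Q_h)\,dh\le C\sigma^2.\tag{A.6}
$$

Given $(X,H)$, draw $(Y,U)$ from an optimal coupling of $\mathbb P_X$ and $\nu_H$. Regularity and (A.6) give $\mathbb E|Y-U|^2\le C\sigma^2$.

Next, let $R_{x,h}$ be a Markov kernel that transports $\nu'_h$ optimally to $\mathbb Q_x$, and draw $Y^*\sim R_{X,H}(U,\cdot)$. Given $(X,H)$, the law of $Y^*$ is $\nu_HR_{X,H}$, while $\mathbb Q_X=\nu'_HR_{X,H}$. Contraction and (A.5) show that $d_H(\mathcal L(X,Y^*),\mathbb M)\le\delta/\sigma$.

We keep this last displacement only on the event
$$
A=\{p(H)\le4p'(H),\ \nu_H(U)\le4\nu'_H(U)\},
$$
whose complement has probability at most $5\delta^2/\sigma^2$. That is, $\tilde Y=Y^*$ on $A$ and $\tilde Y=U$ otherwise. The two density bounds give
$$
\begin{aligned}
\mathbb E|\tilde Y-U|^2&\le4\,\mathbb E\big[\mathbf 1_{\{p(H)\le4p'(H)\}}\mathcal W_2^2(\nu'_H,\mathbb Q_X)\big]\\
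&\le32\int p'(h)\,\mathcal W_2^2(\nu'_h,\mathbb Q_h)\,dh+8L^2\,\mathbb E|H-X|^2\le C\sigma^2.
\end{aligned}
$$
Finally, $d_H^2(\mathcal L(X,\tilde Y),\mathcal L(X,Y^*))\le2\Pr(A^c)\le10\delta^2/\sigma^2$, and $(1+\sqrt{10})^2<18$. ∎

For bounded $f$, put $a=\mathbb E|f(X,Y)-f(X,\tilde Y)|$. Then $\|f(X,\tilde Y)\|_{L^2}\le\|f\|+\sqrt{2\|f\|_\infty a}$. Applying (A.4) and Young's inequality gives
$$
|I_t(f)|\le C\Big(a+\frac\delta\sigma\|f\|+\frac{\delta^2}{\sigma^2}\|f\|_\infty\Big).\tag{A.7}
$$

**Lemma A.4.** *Under the hypotheses of Theorem 3.1(2), every admissible $f$ and every $\kappa>0$ satisfy*
$$
|I_t(f)|\le\kappa\|f/\rho\|^2+C_\kappa\,\omega_q(\delta),
$$
*where $C_\kappa$ may also depend on $\kappa$.*

*Proof.* The case $q=\infty$ follows from $q=6$, so assume $q<\infty$. For $j\ge0$, let $\chi_j$ be the piecewise linear function on $[1,\infty)$ with nodes $\chi_j(2^k)=\mathbf 1_{\{j=k\}}$. These functions sum to one. Let $N\ge0$ be the largest integer with $2^N\le\delta^{-1/(q-1)}$.

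*The pieces $j\le N$.* The function $f_j=f\chi_j(\rho)$ vanishes unless $2^{j-1}\le\rho\le2^{j+1}$. It is bounded by $4^{j+1}$ and is $12\cdot2^j$-Lipschitz in $y$. If $\rho(x,y)<2^{j-2}$ and $f_j(x,y')\ne0$, then $|y-y'|\ge2^{j-2}$. Therefore
$$
|f_j(x,y)-f_j(x,y')|\le12\cdot2^j\,\mathbf 1_{\{\rho(x,y)\ge2^{j-2}\}}|y-y'|+48|y-y'|^2.
$$
Apply Lemma A.3 at a scale $\sigma_j$. Since $\mathbb P(\rho\ge2^{j-2})\le C2^{-jq}$, the quantity $a$ for $f_j$ is at most $C(2^{j(1-q/2)}\sigma_j+\sigma_j^2)$. Also $\|f_j\|\le2^{j+1}\|f_j/\rho\|$. By (A.7) and Young's inequality,
$$
|I_t(f_j)|\le\kappa\|f_j/\rho\|^2+C_\kappa\Big(2^{j(1-q/2)}\sigma_j+\sigma_j^2+\frac{4^j\delta^2}{\sigma_j^2}\Big).
$$
Choose $\sigma_j=\delta^{2/3}2^{j(q+2)/6}$. The first and third terms in parentheses both equal $\delta^{2/3}2^{j(4-q)/3}$. The second is no larger, because $j\le N$. Since $\sum_j\chi_j^2\le1$,
$$
\sum_{j\le N}|I_t(f_j)|\le\kappa\|f/\rho\|^2+C_\kappa\,\delta^{2/3}\sum_{j\le N}2^{j(4-q)/3}.
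$$
The last term has order $\delta^{2/3}$ for $q>4$, order $\delta^{2/3}\log(e/\delta)$ for $q=4$, and order $\delta^{(q-2)/(q-1)}$ for $q<4$.

*The remainder.* We have
$$
\Big|f-\sum_{j\le N}f_j\Big|\le\rho^2\mathbf 1_{\{\rho>2^N\}}\le4(\rho-2^{N-1})_+^2.
$$
The integral of the right side under $\mathbb P_{1:t+1}$ is at most $C2^{N(2-q)}$. Coupling first the histories and then the kernels gives $\mathcal W_2(\mathbb M,\mathbb Q_{1:t+1})\le(1+L)\delta$. Hence $\mathcal W_2(\mathbb M,\mathbb P_{1:t+1})\le(2+L)\delta$.

Since $(\rho-2^{N-1})_+$ is $1$-Lipschitz, the integral under $\mathbb M$ is at most $C(2^{N(2-q)}+\delta^2)$. Both integrals are at most $C\delta^{(q-2)/(q-1)}\le C\omega_q(\delta)$. ∎

### A.2 The proof

By Lemma A.2, it suffices to bound $\mathcal E$ uniformly in $\psi$.

(1) Under a bicausal coupling with histories $X,\tilde X$, the expectation of $\mathcal W_2^2(\mathbb P_X,\mathbb Q_{\tilde X})$ is at most $\mathbb E|S^{t+1}-\tilde S^{t+1}|^2$. Regularity of $\mathbb Q$ then gives
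$$
\big(\mathbb E_{\mathbb P}\,\mathcal W_2^2(\mathbb P_X,\mathbb Q_X)\big)^{1/2}\le(1+L)\,\mathcal{AW}_2(\mathbb P,\mathbb Q).\tag{A.8}
$$
Couple $\mathbb P_X$ and $\mathbb Q_X$ optimally and apply the Cauchy–Schwarz inequality. This gives $|I_t(f)|\le C\delta$ for admissible $f$, so $\mathcal E\le C(\varepsilon+\delta)$.

(2) Lemmas A.2 and A.4 give $\mathcal E\le T\varepsilon+C\kappa\mathcal E+C_\kappa\omega_q(\delta)$. Choose $\kappa$ with $C\kappa\le1/2$ and rearrange. ∎

## Appendix B. Proof of Theorem 3.1(3)

**Lemma B.1.** *Let $\mathbb Q\in\mathcal B_\lambda$ with $0<\lambda\le1$. Then $V_t-\alpha^{T-t}z^2$ is convex in $z$ and $V_t-z^2$ is concave in $z$. In particular, $V_t'=\partial_zV_t$ exists and is $2$-Lipschitz in $z$. For every $R$ there is $C_R$, independent of $\lambda$, such that for $|z|\le R$,*
$$
|V_t'(x,z)|\le C_R,\qquad |V_t'(x,z)-V_t'(x',z)|\le\frac{C_R}\lambda|x-x'|.
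$$

*Proof.* We use backward induction; the case $t=T$ is clear. Concavity of $F_t-z^2$ follows from the induction hypothesis and is preserved by minimization.

With $m=\theta^\top\mathbb E_x\Delta$, Assumption 2 gives
$$
\mathbb E_x(z-\theta^\top\Delta)^2-\alpha z^2\ge(1-\alpha)z^2-2zm+\frac{m^2}{1-\alpha}\ge0.
$$
The left side is a nonnegative quadratic form, hence convex in $(z,\theta)$. Thus $F_t-\alpha^{T-t}z^2$ is jointly convex, which proves the convexity claim. Bounded increments give $\sqrt{V_t}\le|z|+C$, and Lemma A.1 gives $|V_t'|\le2\sqrt{V_t}$.

For the last claim, put $r=|x-x'|$. Couple $Y\sim\mathbb Q_x$ and $Y'\sim\mathbb Q_{x'}$ optimally, and denote the increments by $\Delta,\Delta'$. Then $\|\Delta-\Delta'\|_{L^2}\le Cr$. Let $\theta,\theta'$ be minimizers at $(x,z)$ and $(x',z)$, let $\vartheta=\theta'-\theta$, and define
$$
\begin{aligned}
a_1&=V_{t+1}'\big((x,Y),z-\theta^\top\Delta\big),\\
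a_2&=V_{t+1}'\big((x,Y),z-\theta'^\top\Delta\big),\\
a_3&=V_{t+1}'\big((x',Y'),z-\theta'^\top\Delta'\big).
\end{aligned}
$$
By induction, $|a_3|\le C_R$ and $\|a_2-a_3\|_{L^2}\le C_Rr/\lambda$. The first-order conditions on $\mathcal K$ give $\mathbb E[a_1\vartheta^\top\Delta]\le0\le\mathbb E[a_3\vartheta^\top\Delta']$. By strong convexity,
$$
\begin{aligned}
2\alpha^T\|\vartheta^\top\Delta\|_{L^2}^2&\le\mathbb E[(a_1-a_2)\vartheta^\top\Delta]\le\mathbb E[a_3\vartheta^\top\Delta'-a_2\vartheta^\top\Delta]\\
&\le\frac{C_Rr}\lambda\|\vartheta^\top\Delta\|_{L^2}+C_Rr|\vartheta|.
\end{aligned}
$$
Since $\lambda|\vartheta|\le\|\vartheta^\top\Delta\|_{L^2}$, we obtain $\|\vartheta^\top\Delta\|_{L^2}\le C_Rr/\lambda$.

The differentiable function $F_t(x,\cdot,\theta)$ touches $V_t(x,\cdot)$ from above at $z$. Hence $V_t'(x,z)=\mathbb Ea_1$, and likewise $V_t'(x',z)=\mathbb Ea_3$. Their difference is at most $2\|\vartheta^\top\Delta\|_{L^2}+\|a_2-a_3\|_{L^2}\le C_Rr/\lambda$. ∎

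*Proof of Theorem 3.1(3).* Use the notation of Lemma A.2, and put $\zeta=Z_{t+1}^0-Z_{t+1}^1$. Strong convexity gives $\Gamma_t\ge\alpha^T\zeta^2/4$, so $\|\zeta\|^2\le C\mathcal E$. Under $\mathbb P$, the conditional variance of $\zeta$ given the history is at least $\lambda^2|\phi_t-\psi_t|^2$. Therefore $\|\phi_t-\psi_t\|\le C\sqrt{\mathcal E}/\lambda$.

For $i\in\{1/2,1\}$,
$$
f_t^i(x,y)=\zeta(x,y)\int_0^iV_{t+1}'\big((x,y),Z_{t+1}^0(x,y)-u\,\zeta(x,y)\big)\,du.
$$
For $\mathbb P$-almost every $x$, Lemma B.1 shows that the integral is bounded by $C$ and is $C/\lambda$-Lipschitz in $y$ on the cube $x^t+[-1,1]^d$. On this cube,
$$
|f_t^i(x,y)-f_t^i(x,y')|\le k(x,y)|y-y'|,\qquad k=C\Big(\frac{|\zeta|}\lambda+|\phi_t-\psi_t|\Big),
$$
and $\|k\|\le C\sqrt{\mathcal E}/\lambda$. Redefine $f_t^i$ outside the cube by projecting $y$ onto it. This leaves $I_t(f_t^i)$ unchanged, makes $f_t^i$ bounded by $C$, and extends the inequality to all $y'$.

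If $\mathcal{AW}_2(\mathbb P,\mathbb Q)\le\delta$, then (A.8) gives $\mathcal E\le T\varepsilon+C\sqrt{\mathcal E}\,\delta/\lambda$. Hence $\mathcal E\le C(\varepsilon+\delta^2/\lambda^2)$.

If $\mathcal W_2(\mathbb P,\mathbb Q)\le\delta$, then (A.7) and $\|f_t^i\|\le C\|\zeta\|$ give
$$
\mathcal E\le T\varepsilon+C\Big(\frac\sigma\lambda+\frac\delta\sigma\Big)\sqrt{\mathcal E}+C\frac{\delta^2}{\sigma^2}.
$$
Taking $\sigma^2=\delta\lambda$ yields $\mathcal E\le C(\varepsilon+\delta/\lambda)$. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

For the upper bounds, choose a member of the class within distance $\delta$ of $\mathbb Q$, if there is one. It is within $2\delta$ of every candidate market, so Theorem 3.1 applies to its $0$-Bellman policy. For $\mathcal B_\lambda$ we take the better of the applicable bounds. For $q=2$ and $\mathcal W_2$, every policy has regret at most $C$, because gains have bounded second moments.

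For the lower bounds, we construct models $\mathbb P^\pm$ in the class at distance at most $\delta$. Taking $\mathbb Q=\mathbb P^-$, it suffices to bound below, uniformly in $\phi$, the sum
$$
\Sigma(\phi)=\operatorname{Reg}(\mathbb P^+;\phi)+\operatorname{Reg}(\mathbb P^-;\phi).
$$
If the equal mixture of $\mathbb P^\pm$ is a martingale, the two expected gains of any policy sum to zero. In that case
$$
\Sigma(\phi)\ge v^*(\mathbb P^+)+v^*(\mathbb P^-).\tag{C.1}
$$

Throughout, $X$ and $Y$ are the first two increments of the first asset, and $X$ is uniform on $[-1,1]$. All other increment coordinates are independent symmetric signs times $\lambda$, with $\lambda=0$ for Theorem 3.2. Such a model is $2$-regular if $x\mapsto\mathcal L(Y\mid X=x)$ is $1$-Lipschitz in $\mathcal W_2$. Using the same signs in both models, a coupling of $(X,Y)$ gives a path coupling with squared cost at most $T(|X-X'|+|Y-Y'|)^2$.

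### C.1 Adapted error

Let $J=\max\{\delta,4\lambda\}$ and $b=\delta/(2\sqrt T)$. Put $Y=J(U-\frac12)\pm b$, with $U$ independent and uniform on $[0,1]$. Using the same $X$ and $U$ gives $\mathcal{AW}_2(\mathbb P^+,\mathbb P^-)\le\delta$.

We have $|Y|\le1$ and $\operatorname{Var}Y=J^2/12\ge\max\{\lambda^2,b^2\}$, so the models belong to the required classes. Their mixture is a martingale. Holding $\pm a$ shares in the second period shows that
$$
v^*(\mathbb P^\pm)\ge\max_{0\le a\le1}\Big(ab-\frac{\gamma a^2J^2}{24}\Big)\ge c_0\min\Big\{b,\frac{b^2}{J^2}\Big\}.
$$
The right side has order $\delta^2/(\delta+\lambda^2)$. With (C.1), this proves both adapted lower bounds.

### C.2 Ordinary error: an oscillating drift

Let $\eta\in(0,1/2]$ and $\ell\in(0,1]$. Under $\mathbb P^\pm$, give $U\in[0,1]$ the conditional density
$$
1\pm\eta(2u-1)\sin(x/\ell)
$$
given $X=x$. This formula is used for all $x\in\mathbb R$. Direct integration gives
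$$
\mathbb E[U\mid x]=\tfrac12\pm\tfrac\eta6\sin(x/\ell),\qquad \mathbb E[U^2\mid x]=\tfrac13\pm\tfrac\eta6\sin(x/\ell),\qquad \mathbb E\sin^2(X/\ell)\ge\tfrac14.
$$
If two densities on an interval are at least $m$ and their distribution functions differ by at most $e$, then their quantile functions differ by at most $e/m$. We use this twice.

- The conditional densities of $U$ are at least $1/2$, and their distribution functions at $x,x'$ differ by at most $\eta|x-x'|/(4\ell)$. Their quantiles therefore differ by at most $\eta|x-x'|/(2\ell)$.
- Since sine is odd, $U$ is uniform under both models. Given $U$, the two densities of $X$ are at least $1/4$, and their distribution functions differ by at most $2\eta\ell$. Hence the models can be coupled with the same $U$ and $|X-X'|\le8\eta\ell$.

Let $B$ be an independent Bernoulli variable with mean $p$. For parameters $b,J$ with $w:=pJ^2\le1$, set
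$$
Y=b+BJU,\qquad \ell=\eta\sqrt w.\tag{C.2}
$$
By the first observation, the conditional law of $Y$ is $1/2$-Lipschitz. Couple the models with the same $B$, using the same $X$ when $B=0$ and the second observation when $B=1$. This gives
$$
\mathcal W_2(\mathbb P^+,\mathbb P^-)\le8\sqrt T\,\eta^2\sqrt{pw}.\tag{C.3}
$$

Now choose
$$
p=1,\qquad J=\max\{\delta^{1/3},4\lambda\},\qquad b=-J/2,\qquad \eta^2=\frac\delta{8\sqrt TJ}.
$$
The distance is at most $\delta$, and $\eta\le\min\{1/2,J\}$. Moreover,
$$
\mathbb E[Y\mid x]=\pm\frac{J\eta}6\sin(x/\ell),\qquad \mathbb E[Y^2\mid x]=\frac{J^2}{12}.
$$
The squared conditional mean is at most $J^2/144$, so the conditional variance is at least $J^2/16\ge\lambda^2$. Thus the models belong to the required classes, and their mixture is a martingale.

Hold $\pm a\sin(X/\ell)$ shares in the second period, with $a=\min\{1,2\eta/(\gamma J)\}$. Bounding the variance by the second moment gives
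$$
v^*(\mathbb P^\pm)\ge\mathbb E\sin^2(X/\ell)\Big(\frac{aJ\eta}6-\frac{\gamma a^2J^2}{24}\Big)\ge\frac{aJ\eta}{48}\ge c_0\eta^2.\tag{C.4}
$$
Since $\eta^2\asymp\delta/(\delta^{1/3}+\lambda)$, (C.1) completes the proof of Theorem 3.3. Taking $\lambda=0$ gives the lower bound $c_0\delta^{2/3}$ in every $\mathcal M_q$.

### C.3 Ordinary error: an oscillating rare jump

It remains to treat $2\le q<4$. Take $\lambda=0$ and a small constant $\kappa>0$. In (C.2), choose
$$
\eta=\tfrac12,\qquad J=\big(2\sqrt T\kappa/\delta\big)^{1/(q-1)},\qquad p=\kappa J^{-q},\qquad w=\kappa J^{2-q},\qquad b=\frac{\gamma w}4.
$$
For small $\delta$ we have $J\ge1$ and $w\le\kappa$. By (C.3), the distance is at most $\delta$. Also $\|Y\|_{L^q}\le\gamma\kappa/4+\kappa^{1/q}\le1$ for small $\kappa$, so $\mathbb P^\pm\in\mathcal M_q$.

Put $k_\pm(x)=\frac13\pm\frac1{12}\sin(x/\ell)$. The conditional mean of $Y$ is $\gamma w/4+O(w/J)$. Its conditional variance and conditional second moment both equal $wk_\pm(x)+O(w^2)$. The implicit constants depend only on $\gamma$. Write $e=w^2+w/J$.

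Let $\theta(X)$ be the second-period holding of an arbitrary policy in the first asset. The first-period gain has mean zero, and the total variance is at least the expected conditional variance given $X$. Hence
$$
v(\mathbb P^\pm;\phi)\le\gamma w\,\mathbb E\Big[\frac\theta4-\frac{k_\pm\theta^2}2\Big]+O(e).
$$
Since $k_++k_-=2/3$ and $\max_\theta(\theta/2-\theta^2/3)=3/16$,
$$
v(\mathbb P^+;\phi)+v(\mathbb P^-;\phi)\le\frac{3\gamma w}{16}+O(e).
$$

An investor who knows the model can hold nothing in the first period and $1/(4k_\pm(X))\in[3/5,1]$ shares in the second. Bounding the variance by the second moment gives $v^*(\mathbb P^\pm)\ge\gamma w\,\mathbb E[1/(32k_\pm)]-O(e)$. Furthermore,
$$
\mathbb E\Big[\frac1{k_+}+\frac1{k_-}\Big]=\mathbb E\,\frac6{1-\sin^2(X/\ell)/16}\ge6\Big(1+\frac1{64}\Big).
$$
Therefore
$$
\Sigma(\phi)\ge w\Big(\frac{3\gamma}{1024}-O(\kappa+1/J)\Big).
$$
Fix $\kappa$ small enough, and then $\delta_0$ small enough. The right side is then at least $c_0w$, and $w\asymp\delta^{(q-2)/(q-1)}$. This proves Theorem 3.2. ∎

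## Appendix D. Proofs of results in Sections 2 and 4

*Proof of Proposition 2.2.* Set $a=\min\{1/2,1/(24\gamma)\}$ and $r=\sqrt\delta$, with $\delta$ so small that $r+\delta\le a$. Write $X=\Delta S^1$ and $Y=\Delta S^2$, and let $\xi$ be an independent sign with mean $1/2$.

Under $\mathbb P$, let $X$ be uniform on $\{-r,r,a\}$ and let $Y=X\xi$. The kernel $x\mapsto\mathcal L(x+\bar x\xi)$, where $\bar x$ is the projection of $x$ onto $[-1,1]$, makes this model $2$-regular.

To obtain $\mathbb Q$, modify only the branch $X=a$. With conditional probability $1-\delta^2$, use $(X,Y)=(a+\delta,a\xi)$. Otherwise use $(a,-a\xi)$. This defines a bicausal coupling with squared cost at most $(2\delta^2+4a^2\delta^2)/3\le\delta^2$.

A policy is described by its first holding $\theta_1$ and its second holdings $\theta(x)$ at the four states of $\mathbb Q$. The first-period gain is $\theta_1x$. These numbers therefore come from a $\Lambda$-Lipschitz feedback policy exactly when
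$$
|\theta(x)-\theta(x')|\le\Lambda'|x-x'|,\qquad \Lambda'=\Lambda(1+|\theta_1|).
$$
Sufficiency follows from Lipschitz extension and truncation. Maximizers exist by compactness.

In either model the gain $G$ satisfies $|G|\le3a$, and
$$
\frac{\partial v}{\partial\theta(x)}=\Pr(X=x)\Big(\mathbb E[Y\mid x]-\gamma\,\mathbb E[(G-\mathbb EG)Y\mid x]\Big).
$$
At each state $|Y|$ is constant. The first term in parentheses has magnitude $|Y|/2$, and the second has magnitude at most $|Y|/4$. For every policy, the derivative thus has the sign of the conditional drift and magnitude at least $\Pr(X=x)|Y|/4$. Moving each holding to its preferred endpoint under $\mathbb P$ shows that
$$
\operatorname{Reg}(\mathbb P;\phi)\ge\frac1{12}\Big(a\big(1-\theta(a)\big)+r\big(2-\theta(r)+\theta(-r)\big)\Big).
$$

If $\Lambda'\le1/(2r)$, then $\theta(r)-\theta(-r)\le1$, so the regret is at least $r/12$.

If $\Lambda'>1/(2r)$, a maximizer under $\mathbb Q$ must have $\theta(a)\le1-r/2$. Otherwise, lowering $\theta(a)$ to this value would strictly improve it. The change is feasible because every other state is at distance at least $\delta$ from $a$, every holding is at most $1$, and $r/2\le\Lambda'\delta$. The regret is then at least $ar/24$.

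Finally, when $\Lambda=\infty$, every maximizer has $\theta(a)=-1$ and regret at least $a/6$. ∎

*Proof of Proposition 4.1.* For a policy $\phi$, write
$$
G(s,h)=\sum_t\phi_t(h^{1:t})^\top\Delta s^t,\qquad e(\phi)=\mathbb E_{\mathbb P}\operatorname{Var}\big(G(S,H)\mid S\big).
$$
The conditional mean of $G(S,H)$ given $S$ is $\bar G=(\bar\phi\cdot S)_T$. The law of total variance gives
$$
v(\mathbb P;\bar\phi)=v_\sigma(\mathbb P;\phi)+\frac\gamma2e(\phi).\tag{D.1}
$$

Couple $S\sim\mathbb P$ and $S'\sim\mathbb Q$ optimally, independently of $\xi$, and let $k\in\{1,2\}$. On the relevant paths, $G^k$ is bounded and Lipschitz in its first argument. Replacing $G^k(S',S'+\sigma\xi)$ by $G^k(S,S'+\sigma\xi)$ therefore changes its mean by at most $C\delta$.

Conditionally on $(S,S')$, apply (A.3) and (A.4) to $G^k(S,\cdot)-\bar G^k$. This function is bounded in absolute value by $C|G(S,\cdot)-\bar G|$. Taking expectations, and using $\delta\le\sigma=\delta^2/\sigma^2$, we get
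$$
|v_\sigma(\mathbb Q;\phi)-v_\sigma(\mathbb P;\phi)|\le C\Big(\delta+\frac\delta\sigma\sqrt{e(\phi)}+\frac{\delta^2}{\sigma^2}\Big)\le\frac\gamma2e(\phi)+C\sigma.\tag{D.2}
$$
Together with (D.1), this yields, for every $\phi$,
$$
v_\sigma(\mathbb Q;\phi)\le v(\mathbb P;\bar\phi)+C\sigma.\tag{D.3}
$$

Now let $\phi^*$ be a $0$-Bellman policy for $\mathbb P$, with target $c$ and functions $V_t,F_t$ computed under $\mathbb P$. Put
$$
Z_t=c-\sum_{u<t}\phi_u^*(H^{1:u})^\top\Delta S^u,\qquad \hat Z_t=c-(\phi^*\cdot H)_t.
$$
The holding $\phi_t^*(H^{1:t})$ minimizes $F_t$ at $(H^{1:t},\hat Z_t)$, and this state is within $C\sigma|\xi|$ of $(S^{1:t},Z_t)$. The functions $F_t$ and $V_t$ are bounded by $C$ at the latter state. Lemma A.1 therefore gives
$$
F_t\big(S^{1:t},Z_t,\phi_t^*(H^{1:t})\big)-V_t(S^{1:t},Z_t)\le C\sigma|\xi|.
$$
Since $\xi$ is independent of $S$, summing expectations yields $\mathbb EZ_T^2\le V_1(c)+C\sigma$. By (2.1) and (A.2), $v_\sigma(\mathbb P;\phi^*)\ge v^*(\mathbb P)-C\sigma$.

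Equation (D.1) now forces $e(\phi^*)\le C\sigma$, and (D.2) gives $v_\sigma^*(\mathbb Q)\ge v^*(\mathbb P)-C\sigma$. Combining this with (D.3) proves both claims. ∎

*Proof of Corollary 4.2.* Optimal values are bounded, so we may assume $0<\delta=\mathcal W_2(\mathbb P,\mathbb Q)\le1$. Identity (D.1) under $\mathbb Q$ and Proposition 4.1 give
$$
v^*(\mathbb Q)\ge v_\sigma^*(\mathbb Q)\ge v^*(\mathbb P)-C\delta^{2/3}.
$$
Exchanging the models proves the bound.

For sharpness, take the pair of Section C.2 with $\lambda=0$. Under its equal mixture $\mathbb P^0$, the increments are independent and centered. Hence $\mathbb P^0\in\mathcal M_\infty$ and $v^*(\mathbb P^0)=0$. Convexity gives $\mathcal W_2(\mathbb P^+,\mathbb P^0)\le\delta$, whereas $v^*(\mathbb P^+)\ge c_0\delta^{2/3}$ by (C.4). ∎
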